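\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Qmin}{\mathrm{QSNR}_{\min}}
\newcommand{\head}[1]{\vspace{5pt}\noindent\textbf{#1}}

\title{One Bit of Shifting Can Go Six Decibels Further:\\ Sharp Worst-Case QSNR for Shared Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much fidelity shared power-of-two scales can guarantee on arbitrary data. Rouhani et al.\ proved a lower bound on the quantization signal-to-noise ratio (QSNR) of two-level Block Data Representations (BDR). We replace it with the exact worst-case value, for all parameters and any number of levels. We then optimize over all ways of spending a given budget of scale bits, and find the best guarantee, for long blocks and wide mantissas, of any format that selects its scales from the input exponents. At the budget of the shared microexponent (MX) formats, one bit per element, the guarantee for $m$-bit mantissas rises from $6.02m-7.40$~dB to $6.02m-0.97$~dB. The gain exceeds a full mantissa bit and is approached for every $m$. Explicit formats at the same budget gain $2.35$~dB with blocks of $16$ elements and $4.97$~dB with blocks of $2048$.
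\end{abstract}

\section{Introduction}
Large neural networks are increasingly stored and multiplied in block formats, where narrow integer mantissas share a few scale bits. One format has to serve weights, activations, and gradients, whose distributions are unknown when the hardware is designed. Guarantees that hold for every distribution are therefore of particular interest.

Rouhani et al.~\cite{bdr} gave such a guarantee for BDR. In their setting, $k_1$ elements share an exponent, and each group of $k_2$ elements may lower it by at most $\beta=2^{d_2}-1$. Their Theorem~1 states that, for $N$-dimensional vectors and $m$ mantissa bits,
\begin{equation}\label{eq:old}
\mathrm{QSNR}\ \ge\ 6.02\,m+10\log\frac{4^{\beta}}{\min(N,k_1)+(4^{\beta}-1)k_2}.
\end{equation}
The formats MX4, MX6, and MX9 have $k_1=16$, $k_2=2$, and $\beta=1$. They spend one bit per element on scales, and \eqref{eq:old} gives $6.02m-7.40$~dB. We know of no later improvement of this bound.

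This paper addresses three questions that \eqref{eq:old} leaves open:
\begin{itemize}
\item Sharpness. Theorem~\ref{thm:exact} gives the exact worst-case QSNR of BDR at any depth, including the effect of mantissa saturation.
\item Optimality. Theorem~\ref{thm:frontier} gives the best guarantee at each budget of scale bits, whether or not those bits form a hierarchy. At the MX budget it exceeds \eqref{eq:old} by $6.43$~dB.
\item Construction. The formats of Theorem~\ref{thm:frontier} come from a random choice. Theorem~\ref{thm:explicit} obtains much of the gain with explicit rules.
\end{itemize}
All of these formats keep integer mantissas and power-of-two scales. None uses a rotation, a dither, or an assumption on the data.

\section{Quantization Model}
\head{Mantissas and Exponents.}
Each element has a sign and $m\ge1$ mantissa bits. We write $M=2^m$ and use $\log$ for the base-$10$ logarithm, so that $10\log M^2\approx6.02m$. An element stored with exponent $j\in\mathbb Z$ takes a value in
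\[
G(j)=2^{j-m+1}\{0,\pm1,\dots,\pm(M-1)\}.
\]
An \emph{encoder} assigns to the input $x$ a \emph{scale vector} $w$ of integer exponents, out of those the format can store. It then maps $x_i$ to a nearest point $Q(x)_i$ of $G(w_i)$, breaking ties in any way. The input's own exponents are $y_i=\lfloor\log_2|x_i|\rfloor$, with $y_i=-\infty$ when $x_i=0$. Inequalities between vectors are coordinatewise, and
\[
T(w)=\sum_i4^{w_i},\qquad 4^{-\infty}=0.
\]
Inputs are real. The shared exponent of a block is charged $d_1=8$ bits, and we disregard its overflow and underflow. In all our constructions, as in \cite{bdr}, it equals $\max_iy_i$. An all-zero block is represented exactly and is ignored below.

\head{Worst-Case Fidelity.}
For a random vector $X$ with $0<\mathbb E\|X\|^2<\infty$, the QSNR is $10\log(\mathbb E\|X\|^2/\mathbb E\|Q(X)-X\|^2)$. A pointwise error bound can be averaged, and a point mass is a distribution. The infimum of the QSNR over all distributions is therefore
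\[
\Qmin=\inf_{x\ne0}\ 10\log\frac{\|x\|^2}{\|Q(x)-x\|^2}.
\]
A lower bound for one block extends to vectors of any length, by padding with zeros and summing over blocks.

\section{From Hierarchies to Shift Formats}
\head{Multi-level BDR.}
An $L$-level BDR has nested consecutive blocks of sizes $k_1,\dots,k_L$, where $k_{l+1}$ divides $k_l$. For $l\ge2$, a level-$l$ block stores a $d_l$-bit shift between $0$ and $\beta_l=2^{d_l}-1$, which is subtracted from the exponent of its parent. Elements use the exponent of their level-$L$ block.

The \emph{standard encoder} gives a first-level block its largest $y_i$. It gives a level-$l$ block the larger of two numbers: its own largest $y_i$, and its parent's exponent minus $\beta_l$. The case $L=1$ is block floating-point, and $L=2$ is the setting of \eqref{eq:old}.

\head{Shift Formats.}
A \emph{shift format} with block length $n$ has a fixed dictionary of at most $2^B$ patterns $p\in\mathbb Z^n$. A block stores a shared exponent $t$ and the index of a pattern, and uses $w_i=t+p_i$. The \emph{overhead} is
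\[
\rho=(d_1+B)/n,
\]
and the total storage is $m+1+\rho$ bits per element. Every BDR above is a shift format. MX has $n=16$, $B=8$, and $\rho=1$.

\head{Inflation.}
An encoder is \emph{exponent-driven} if $w$ is a function of $y$ alone, as it is for the standard encoder. It has \emph{inflation} at most $A$ if it always satisfies $w\ge y$ and $T(w)\le A\,T(y)$. The following lemma is proved in Section~\ref{sec:p2}.

\begin{lemma}\label{lem:infl}
An encoder with inflation at most $A$ has $\Qmin\ge10\log(M^2/A)$ for every $m\ge1$.
\end{lemma}

\section{Worst-Case Design Space}
We first evaluate each BDR configuration exactly, and then find the Pareto frontier of fidelity against overhead for all shift formats.

\subsection{Exact Fidelity of BDR}
For an $N$-dimensional input, set $\gamma_0=0$ and $\gamma_l=4^{-(\beta_{l+1}+\dots+\beta_L)}$ for $1\le l\le L$, so that $\gamma_L=1$. Define
\begin{equation}\label{eq:A}
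A=\sum_{l=1}^{L}\min(N,k_l)\,(\gamma_l-\gamma_{l-1})\ \ge1.
\end{equation}

\begin{theorem}\label{thm:exact}
For every $L$-level BDR, every $N$, and every $m\ge1$, the standard encoder has
\begin{equation}\label{eq:exact}
\Qmin=10\log\Big(1+\min\Big\{\frac{M^2}{A-1},\ \frac{M^2+2M}{A},\ \frac{4(M^2-1)}{A+3}\Big\}\Big),
\end{equation}
where the first entry is $+\infty$ if $A=1$. Moreover, suppose that $A\le M^2$, and let $u_0$ be the least odd integer with $u_0\ge M-1+\sqrt A$. Then every encoder for this format has $\Qmin\le10\log\big(1+(u_0^2-1)/A\big)$.
\end{theorem}

The proof is in Section~\ref{sec:p1}. For $L=2$ and $N\ge k_2$, the bound \eqref{eq:old} is $10\log(M^2/A)$, up to the rounding of $6.02$. The value \eqref{eq:exact} is strictly larger whenever $A>1$. The proof in \cite{bdr} bounds every error by half a step, which fails when rounding up would overflow the mantissa. The third entry of \eqref{eq:exact} accounts for this case.

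For MX, $A=11/2$. At MX9 precision, Theorem~\ref{thm:exact} shows that even an exhaustive search over scales gains at most $0.21$~dB over \eqref{eq:old}. A large gain requires a different use of the scale bits.

\subsection{The Optimal Frontier}
For $A>1$ and $s>0$, define
\begin{equation}\label{eq:F}
F(A,s)=\sum_{j\in\mathbb Z}\Big(e^{-(A-1)s4^j}-e^{-(4A-1)s4^j}\Big),\qquad Z(A)=\max_{s>0}F(A,s).
\end{equation}
Section~\ref{sec:p2} shows that $Z$ is a decreasing bijection of $(1,\infty)$ onto itself, and that
\begin{equation}\label{eq:approx}
0\ \le\ Z(A)-\log_4\frac{4A-1}{A-1}\ <\ 0.003.
\end{equation}
For $\rho>0$, let $A^*(\rho)$ be the solution of $Z(A)=2^\rho$. Let $S(m,n,\rho)$ be the supremum of $\Qmin$ over all shift formats of length $n$ and overhead at most $\rho$, with exponent-driven encoders. Let $S^+(m,n,\rho)$ be the same supremum with arbitrary encoders.

\begin{theorem}\label{thm:frontier}
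(a) For every $n\ge2$ and $A>1$, there is a shift format with
\[
B\le n\log_2Z(A)+5\log_2n+10
\]
and an exponent-driven encoder with inflation at most $(1+1/n)A$. Consequently, for every $m\ge1$ and $\rho>0$,
\[
\liminf_{n\to\infty}S(m,n,\rho)\ \ge\ 10\log\frac{M^2}{A^*(\rho)}.
\]

(b) Fix $\rho>0$. As $m$ and $n$ tend to infinity, at any relative rate,
\begin{align}
S(m,n,\rho)&=10\log\frac{M^2}{A^*(\rho)}+o(1),\label{eq:S}\\
S^+(m,n,\rho)&\le S(m,n,\rho)+10\log\min\{9/4,\ A^*(\rho)\}+o(1).\label{eq:Splus}
\end{align}

(c) If $r=2^\rho\ge2$ is an integer, then $A^*(\rho)=1+3/(4^r-4)$. In particular, $A^*(1)=5/4$.
\end{theorem}

The proof is in Section~\ref{sec:p2}. At the MX budget, the noise factor falls from $11/2$ to $5/4$, a gain of $6.43$~dB. For comparison, the same section shows that no shift format exceeds $20\log(M+1)$, whatever its overhead and encoder. At $m=7$, one scale bit per element comes within $1.04$~dB of this ceiling.

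\head{Comparison with Hierarchies.}
Retuning BDR cannot match this. Consider full blocks, and omit redundant levels with $d_l=0$. A BDR of any depth with $\rho\le1$ has $k_L\ge2$, so \eqref{eq:A} gives $A\ge2$. For two levels, put $v=k_1/k_2$. Then
\[
\rho A=(8/v+d_2)\big(1+(v-1)4^{-\beta}\big)>3.
\]
This is immediate for $d_2\ge3$. For $d_2=0,1,2$, expanding and applying the AM--GM inequality gives at least $8$, $5.19$, and $3.08$. At half a bit per element, for example, every two-level BDR has $A>6$, whereas \eqref{eq:approx} gives $A^*(1/2)<1.98$.

\subsection{Explicit Formats}
The dictionaries behind Theorem~\ref{thm:frontier} are unstructured and exponentially large. The next two formats have simple descriptions.

\begin{theorem}\label{thm:explicit}
There are explicit shift formats with overhead at most $1$ and exponent-driven encoders such that, for every $m\ge1$:

(a) $n=16$, each pair of elements shares a shift of $0$, $1$, or $2$, and $\Qmin\ge10\log(5M^2/16)$;

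(b) $n=2048$, the pattern is found by one binary search and stored by arithmetic coding, and $\Qmin\ge10\log(4M^2/7)$.
\end{theorem}

The constructions are in Section~\ref{sec:p3}, and Table~\ref{tab:main} collects the values. The first format has the same block length and bit count as MX. At $6$ and $9$ bits per element, its guarantee exceeds what any encoder can guarantee with MX.

\begin{table}[ht]
\centering
\caption{Worst-case QSNR in dB, rounded to two decimals. All rows but the last use at most one scale bit per element.}
\label{tab:main}
\begin{tabular}{|l|c|c|c|c|}
\hline
Format and result & Type & $m=2$ (4 bits) & $m=4$ (6 bits) & $m=7$ (9 bits)\\ \hline
MX, bound \eqref{eq:old} of \cite{bdr} & $\ge$ & 4.64 & 16.68 & 34.74\\
MX, standard encoder, Theorem~\ref{thm:exact} & $=$ & 6.59 & 17.27 & 34.81\\
MX, any encoder, Theorem~\ref{thm:exact} & $\le$ & 9.88 & 18.23 & 34.94\\ \hline
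$n=16$, Theorem~\ref{thm:explicit}(a) & $\ge$ & 6.99 & 19.03 & 37.09\\
$n=2048$, Theorem~\ref{thm:explicit}(b) & $\ge$ & 9.61 & 21.65 & 39.71\\
$n\to\infty$, Theorem~\ref{thm:frontier} & $\ge$ & 11.07 & 23.11 & 41.18\\ \hline
Any overhead, any encoder & $\le$ & 13.98 & 24.61 & 42.21\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
Earlier error analyses of block formats are either statistical or worst-case. On the statistical side, Soloveychik et al.~\cite{solo} bound inner product errors for Gaussian vectors, and Fasoli et al.~\cite{fasoli} model how microscaling error depends on the block size and the input distribution. On the worst-case side, the closest result is \eqref{eq:old}. Our proof of Theorem~\ref{thm:exact} refines the idea in \cite{bdr} of charging noise to the elements that set the scales. Zadeh and Constantinides~\cite{zadeh} study the worst-case angular error of a scalar alphabet under one real scale. Their design variable is the alphabet, while ours is the use of the scale bits.

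Many formats spend scale bits in other ways. HiFloat4~\cite{hif4} has a three-level hierarchy, and M2XFP~\cite{m2xfp} compares several placements of metadata empirically. The work in \cite{search} searches over block scales, and EFloat~\cite{efloat} entropy-codes exponents. RATQ~\cite{ratq} selects a range for each subvector and obtains worst-case guarantees after a random rotation. To our knowledge, the optimal trade-off between scale bits and worst-case QSNR has not been determined before.

The proof of Theorem~\ref{thm:frontier} uses random covering and exponential tilting, which are classical in rate-distortion theory~\cite{berger}. The additive exponential perturbation in the construction and the hard distribution in the converse are adapted from Verd\'u's saddle point for the exponential noise channel~\cite{verdu}. The continuous analogue of $\log_2Z(A)$ is the capacity $\log_2(A/(A-1))$ of that channel. We do not use those results as black boxes.

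\section{Conclusion}
We found the exact worst-case QSNR of BDR and the asymptotically optimal guarantee of exponent-driven shift formats at every overhead. At the storage cost of MX, the guarantee improves by more than one mantissa bit. For encoders that also inspect mantissas, the optimal constant remains open within the margin in \eqref{eq:Splus}, which is $0.97$~dB at one bit per element. Our upper bounds do not cover rotations, non-uniform element grids, or scales other than powers of two. We have not evaluated the circuit cost or the model accuracy of the new formats.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:p1}
We describe the standard encoder by a distance between positions, bound the error one element at a time, and then exhibit the worst inputs.

\head{The Scale Vector.}
Fix a first-level block. For positions $i,j$ in it, let $l$ be the deepest level at which they share a block, and put $D(i,j)=\beta_{l+1}+\dots+\beta_L$. The function $D$ is symmetric and vanishes for $i=j$. Since the blocks are nested, it satisfies the triangle inequality. Unrolling the standard encoder gives
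\begin{equation}\label{eq:unroll}
w_i=\max_j\,\big(y_j-D(i,j)\big).
\end{equation}
Let $\mathcal B_l(j)$ be the set of input positions in the level-$l$ block containing $j$. Then
\begin{equation}\label{eq:col}
\sum_i4^{-D(i,j)}=\sum_{l=1}^L|\mathcal B_l(j)|(\gamma_l-\gamma_{l-1})\le A,
\end{equation}
with equality when $j=1$ is the first position of the vector.

Call $j$ a \emph{leader} if $w_j=y_j$. Any $j$ attaining the maximum in \eqref{eq:unroll} is a leader. Otherwise some $j'$ has $y_{j'}-D(j,j')>y_j$, and by the triangle inequality $j'$ gives a larger value in \eqref{eq:unroll}. Writing $h_i=2^{w_i}/M$ for the half step, we obtain
\begin{equation}\label{eq:charge}
\sum_ih_i^2\le\sum_i\sum_{j\text{ leader}}4^{-D(i,j)}h_j^2\le A\sum_{j\text{ leader}}h_j^2.
\end{equation}

\head{The Error Bound.}
Define
\begin{equation}\label{eq:delta}
\delta=\max\Big\{\frac{\epsilon^2+A-1}{u^2+A-1}:\ (u,\epsilon)\in\{(M,0),\,(M+1,1),\,(2M,2)\}\Big\}.
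\end{equation}
Then $0<\delta<1$, and the right side of \eqref{eq:exact} is $-10\log\delta$. Let $\varepsilon_i=|Q(x)_i-x_i|$. In units of $h_i$, the nonnegative grid points are $0,2,\dots,2M-2$.

If $i$ is not a leader, then $|x_i|<Mh_i\le(2M-2)h_i$. Hence $\varepsilon_i\le\min(|x_i|,h_i)$, and
\begin{equation}\label{eq:non}
\varepsilon_i^2-\delta x_i^2\le(1-\delta)h_i^2.
\end{equation}

If $i$ is a leader, put $u=|x_i|/h_i\in[M,2M)$ and $\epsilon=\varepsilon_i/h_i$. On $[M,M+1]$ we have $\epsilon=u-M$, and on $[2M-1,2M]$ we have $\epsilon=u-2M+2$. On each of these intervals $\epsilon^2-\delta u^2$ is convex, so it is largest at an endpoint. On $[M+1,2M-1]$ we have $\epsilon\le1$, so the expression is at most its value at $M+1$. Its supremum therefore occurs at one of the three pairs in \eqref{eq:delta}. At each of them, $\epsilon^2-\delta u^2\le-(1-\delta)(A-1)$. Thus
\begin{equation}\label{eq:lead}
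\varepsilon_i^2-\delta x_i^2\le(1-\delta)(1-A)h_i^2.
\end{equation}
Summing \eqref{eq:non} and \eqref{eq:lead} and applying \eqref{eq:charge} gives $\|Q(x)-x\|^2\le\delta\|x\|^2$ on every block, and hence on the whole vector.

\head{The Worst Inputs.}
For $u\in[M,2M)$, set $x_1=u/M$ and $x_i=2^{-D(i,1)}/M$ at the other positions of the first block. Set all remaining entries to zero. By \eqref{eq:unroll} and the triangle inequality, $w_i=-D(i,1)$. Each $x_i$ with $i\ne1$ in this block is then exactly half a step, so $\varepsilon_i=x_i$. Equality in \eqref{eq:col} gives
\[
\frac{\|Q(x)-x\|^2}{\|x\|^2}=\frac{(M\varepsilon_1)^2+A-1}{u^2+A-1}.
\]
The choices $u=M$, $u=M+1$, and $u\uparrow2M$ give the three ratios in \eqref{eq:delta}. This proves \eqref{eq:exact}.

\head{Arbitrary Encoders.}
If $A\le M^2$, then $M+1\le u_0\le2M-1$. Take the input above with $u=u_0$. Every storable scale vector satisfies $|w_i-w_1|\le D(i,1)$.

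If $w_1\ge0$, then $G(w_i)$ contains only even multiples of $2^{-D(i,1)}/M$, while $x_i$ is an odd multiple. This includes $i=1$, so the squared error is at least $A/M^2$. If $w_1<0$, then $\max G(w_1)\le(M-1)/M$. The first element alone then has squared error at least $(u_0-M+1)^2/M^2\ge A/M^2$. Since $\|x\|^2=(u_0^2+A-1)/M^2$, the claim follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:frontier}}\label{sec:p2}
We first prove Lemma~\ref{lem:infl} and the properties of $Z$, including part (c). We then construct the dictionaries of part (a) and prove the converse in part (b). Throughout, $\lambda=As$.

\subsection{From Inflation to QSNR}
Let $w\ge y$, $h_i=2^{w_i}/M$, and $\varepsilon_i=|Q(x)_i-x_i|$. Then $|x_i|<2Mh_i$. We claim that
\[
M^2\varepsilon_i^2-x_i^2\le4^{w_i}-4^{y_i}.
\]
If $|x_i|\le(2M-1)h_i$, this follows from $\varepsilon_i\le h_i$ and $x_i^2\ge4^{y_i}$. Otherwise $\varepsilon_i=|x_i|-(2M-2)h_i<|x_i|/M$, so the left side is negative and the right side is nonnegative. Summing gives
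\[
M^2\|Q(x)-x\|^2\le\|x\|^2+(A-1)T(y)\le A\|x\|^2,
\]
which proves Lemma~\ref{lem:infl}.

\subsection{The Function $Z$}
The series \eqref{eq:F} converges locally uniformly, and $F(A,4s)=F(A,s)$. The maximum defining $Z$ can thus be taken over $\lambda\in[1,4]$, and $Z$ is continuous. Let $\xi$ be exponential with rate $\lambda$, and let $V=4^{\lfloor\log_4\xi\rfloor}$. Then
\begin{equation}\label{eq:Fprob}
F(A,s)=\sum_je^{s4^j}\big(e^{-\lambda4^j}-e^{-\lambda4^{j+1}}\big)=\mathbb E\,e^{\lambda V/A}.
\end{equation}
For fixed $\lambda$ this is strictly decreasing in $A$, and hence so is $Z$. Since $0<V\le\xi$, we have $1<Z(A)\le A/(A-1)$. By Frullani's integral,
\[
\int_0^1F(A,4^\theta)\,d\theta=\frac1{\ln4}\int_0^\infty\frac{e^{-(A-1)v}-e^{-(4A-1)v}}{v}\,dv=\log_4\frac{4A-1}{A-1}.
\]
This proves the lower bound in \eqref{eq:approx}. It also shows that $Z(A)\to\infty$ as $A\downarrow1$, so $Z$ is a bijection of $(1,\infty)$.

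For the upper bound in \eqref{eq:approx}, let $\omega_k=2\pi k/\ln4$. For $k\ne0$, the $k$th Fourier coefficient of $\theta\mapsto F(A,4^\theta)$ is
\[
\Gamma(-\mathrm i\omega_k)\big((A-1)^{\mathrm i\omega_k}-(4A-1)^{\mathrm i\omega_k}\big)/\ln4.
\]
The identity $|\Gamma(\mathrm i\omega)|^2=\pi/(\omega\sinh\pi\omega)$ gives $|\Gamma(\mathrm i\omega_1)|<0.00096$ and $|\Gamma(\mathrm i\omega_{k+1})|<10^{-3}|\Gamma(\mathrm i\omega_k)|$ for $k\ge1$. The deviation from the mean is thus at most $(4/\ln4)\sum_{k\ge1}|\Gamma(\mathrm i\omega_k)|<0.003$.

For part (c), let $A=1+3/(4^r-4)$, so that $4A-1=4^r(A-1)$. With $a_j=e^{-(A-1)s4^j}$, we have $F(A,s)=\sum_j(a_j-a_{j+r})$. Since $a_j\to1$ as $j\to-\infty$ and $a_j\to0$ as $j\to\infty$, the sum telescopes to $r$ for every $s$. Hence $Z(A)=r$.

\subsection{Construction of the Dictionary}
If $A\ge n$, the single pattern $p=0$ suffices. Assume $A<n$, and write $Z=Z(A)$.

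\head{Reduction to a Finite Set.}
Let $\ell=\lceil\log_2n\rceil$, and let $\mathcal Y$ consist of the vectors in $\{-\ell,\dots,0\}^n$ with maximum $0$. The encoder stores $t=\max_iy_i$, subtracts it from every exponent, and raises all entries below $-\ell$ to $-\ell$. The result lies in $\mathcal Y$. The raising step adds at most $n4^{-\ell}\le1/n$ to a value of $T$ that is at least $1$.

Say that $p$ \emph{serves} $y$ if $p\ge y$ and $T(p)\le A\,T(y)$. A dictionary that serves every $y\in\mathcal Y$ gives inflation at most $(1+1/n)A$.

\head{Random Patterns.}
By \eqref{eq:Fprob},
\[
q_\lambda(j)=e^{s4^j}\big(e^{-\lambda4^j}-e^{-\lambda4^{j+1}}\big)/F(A,s)
\]
is a probability distribution on $\mathbb Z$. Let $\Lambda=\{4^{k/(3n)}:k\in\mathbb Z\}$. We show that for each $y\in\mathcal Y$ there is a $\lambda\in\Lambda$ with
\begin{equation}\label{eq:hit}
q_\lambda^{\otimes n}\{p:\ p\text{ serves }y\}\ \ge\ \frac{Z^{-n}}{128n^2}.
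\end{equation}

Put $\tau=A\,T(y)$. Take independent exponential variables $\xi_i$ of rate $\lambda$, and let $W_i=\lfloor\log_4(4^{y_i}+\xi_i)\rfloor$. Then $W\ge y$, and for $j\ge y_i$,
\[
\Pr(W_i=j)=e^{\lambda4^{y_i}}\big(e^{-\lambda4^j}-e^{-\lambda4^{j+1}}\big).
\]
Since $\lambda T(y)=s\tau$, every $p\ge y$ satisfies
\begin{equation}\label{eq:tilt}
q_\lambda^{\otimes n}(p)=F(A,s)^{-n}\,e^{s(T(p)-\tau)}\Pr(W=p).
\end{equation}
It remains to choose $\lambda$ so that $T(W)$ falls just below $\tau$ often enough.

\head{Choice of the Rate.}
Let $g(\lambda)=\Pr(T(W)\le\tau)$. Since $\xi_1/4\le T(W)\le T(y)+\sum_i\xi_i$, the function $g$ tends to $0$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$. For $\lambda<\lambda'$, the exponential density of rate $\lambda$ is at least $\lambda/\lambda'$ times that of rate $\lambda'$. Their total variation distance is therefore at most $1-\lambda/\lambda'\le\ln(\lambda'/\lambda)$. Between neighbors in $\Lambda$, it follows that $g$ changes by at most $(\ln4)/3<1/2$. We can thus fix $\lambda\in\Lambda$ with $1/4\le g(\lambda)\le3/4$.

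Let $W'$ be an independent copy of $W$, built from variables $\xi'_i$, and put $\Delta=\ln(16n)/\lambda$. With probability at least $3/16-1/16=1/8$, we have both
\[
T(W)\le\tau<T(W')\qquad\text{and}\qquad\max_i\xi'_i\le\Delta.
\]
Let $H^k$ take its first $k$ coordinates from $W'$ and the rest from $W$. Each $H^k$ has the law of $W$. Since $4^{W'_i}\le4^{y_i}+\xi_i'\le4^{W_i}+\xi_i'$, we have $T(H^{k+1})\le T(H^k)+\xi'_{k+1}$. On the event above, some $k\in\{0,\dots,n-1\}$ therefore has $\tau-\Delta<T(H^k)\le\tau$. A union bound gives
\[
\Pr\big(\tau-\Delta<T(W)\le\tau\big)\ge\frac1{8n}.
\]
Summing \eqref{eq:tilt} over this range, and using $e^{-s\Delta}\ge1/(16n)$ and $F(A,s)\le Z$, proves \eqref{eq:hit}.

\head{Covering All Inputs.}
For each of the $3n$ rates in $\Lambda\cap[1,4)$, draw
\[
K=\big\lceil128\,n^3Z^n\ln(\ell+2)\big\rceil
\]
independent patterns from $q_\lambda^{\otimes n}$. A \emph{translate} of a pattern adds the same integer to every coordinate. Since $q_{4\lambda}(j)=q_\lambda(j+1)$, translates of these samples supply $K$ independent samples for each $\lambda\in\Lambda$. By \eqref{eq:hit}, a fixed $y\in\mathcal Y$ is served by no translate with probability at most $(\ell+2)^{-n}$. As $|\mathcal Y|\le(\ell+1)^n$, some outcome serves all of $\mathcal Y$.

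A pattern serving some $y\in\mathcal Y$ has $1\le4^{\max_ip_i}\le An<n^2$, so at most $\ell$ translates of each sample are needed. Using $\ell\ln(\ell+2)\le n$, the dictionary has size at most $3n\ell K\le387\,n^5Z^n$. Its index needs at most $n\log_2Z+5\log_2n+10$ bits.

Finally, if $A>A^*(\rho)$, then $\log_2Z(A)<\rho$. The overhead is then at most $\rho$ for all large $n$, independently of $m$. Applying Lemma~\ref{lem:infl} and letting $A\downarrow A^*(\rho)$ proves part (a) and the lower bound in \eqref{eq:S}.

\subsection{The Converse}
Fix $1<A<A^*(\rho)$, and choose $s$ with $F(A,s)>2^\rho$. We find exponents on which every storable scale vector is costly, and then choose mantissas that turn this cost into error.

\head{Hard Exponents.}
For an integer $J\ge1$, define positive weights on $\{-J,\dots,J\}$ by
\[
\mu(-J)=e^{s4^{-J}},\qquad\mu(a)=e^{s4^a}-e^{s4^{a-1}}\quad(-J<a\le J).
\]
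They satisfy $\sum_{a\le j}\mu(a)\le e^{s4^j}$ for every integer $j$, and their total is $e^{s4^J}$. Summation by parts gives
\[
Z_J:=\sum_a\mu(a)e^{-\lambda4^a}=\sum_{j=-J}^{J-1}e^{s4^j}\big(e^{-\lambda4^j}-e^{-\lambda4^{j+1}}\big)+e^{(s-\lambda)4^J}.
\]
This tends to $F(A,s)$, so we can fix $J$ with $Z_J>2^\rho$. Next fix an integer $b$ so large that
\[
4^b>A4^J\qquad\text{and}\qquad\kappa:=1+e^{s(4^J-4^b)}<2^{-\rho}Z_J.
\]
Define the cost of storing an element of exponent $a$ with exponent $j$ by
\[
c(a,j)=\begin{cases}4^{\min(j,b)},&j\ge a,\\ 4^b,&j<a.\end{cases}
\]
For every integer $j$,
\[
\sum_a\mu(a)e^{-sc(a,j)}\le e^{-s4^j}\sum_{a\le j}\mu(a)+e^{-s4^b}\sum_a\mu(a)\le\kappa.
\]
Let $Y_1,\dots,Y_n$ be independent with $\Pr(Y_i=a)=\mu(a)e^{-\lambda4^a}/Z_J$. For any $w\in\mathbb Z^n$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\Big(\sum_ic(Y_i,w_i)\le A\,T(Y)\Big)\le\prod_i\mathbb E\,e^{\lambda4^{Y_i}-sc(Y_i,w_i)}\le(\kappa/Z_J)^n.
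\end{equation}

The event in \eqref{eq:markov} forces $c(Y_i,w_i)\le A4^J<4^b$ for some $i$, and hence $-J\le w_i\le J+\log_4A$. A format with overhead at most $\rho$ has at most $2^{\rho n}\,n\,(2J+1+\log_4A)$ scale vectors with a coordinate in this range. Since $2^\rho\kappa<Z_J$, the union bound over them is below $1$ for all $n\ge n_0(A,\rho)$. For such $n$, every format therefore admits a $y\in\{-J,\dots,J\}^n$ with
\begin{equation}\label{eq:hard}
\sum_ic(y_i,w_i)>A\,T(y)\quad\text{for every storable }w.
\end{equation}
The constants $J$, $b$, and $n_0$ depend on neither $m$ nor the format. From now on let $m\ge b+J+1$.

\head{Exponent-Driven Encoders.}
Let $w$ be the scale vector that the encoder assigns to $y$. Put
\[
\eta_i=\sqrt{c(y_i,w_i)}/M,\qquad x_i=2^{y_i}+\eta_i.
\]
Each $\eta_i$ is a power of two with $\eta_i\le2^{b-m}\le2^{y_i-1}$. Thus $x$ has exponents $y$ and is encoded with $w$.

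If $w_i<y_i$, then all of $G(w_i)$ lies below $2^{y_i}$. If $w_i\ge y_i$, then $G(w_i)\subset2\eta_i\mathbb Z$, while $x_i$ is an odd multiple of $\eta_i$. In both cases the error is at least $\eta_i$. By \eqref{eq:hard},
\[
\frac{\|x\|}{\|Q(x)-x\|}\le\frac{\sqrt{T(y)}+\|\eta\|}{\|\eta\|}<1+\frac M{\sqrt A}.
\]
Letting $m,n\to\infty$ and then $A\uparrow A^*(\rho)$ proves the upper bound in \eqref{eq:S}.

\head{Arbitrary Encoders.}
Put $\theta=2^{b-m+1}/3$ and $x_i=2^{y_i}+\theta$. Then $x_i/2^{b-m+1}$ is an integer plus $1/3$. For every integer $j\le b$, the fractional part of $x_i/2^{j-m+1}$ is therefore $1/3$ or $2/3$.

Let $w$ be any storable scale vector. If $w_i\ge y_i$, apply this with $j=\min(w_i,b)$ and use $G(w_i)\subset2^{j-m+1}\mathbb Z$. If $w_i<y_i$, the error exceeds $\theta$. In both cases the error is at least $\frac23\sqrt{c(y_i,w_i)}/M$. Since $\|x\|\le(1+2^J\theta)\sqrt{T(y)}$, \eqref{eq:hard} yields
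\[
\frac{\|x\|}{\|Q(x)-x\|}\le\frac32\,(1+2^J\theta)\,\frac M{\sqrt A}.
\]
As $\theta\to0$ when $m\to\infty$, this gives the term $9/4$ in \eqref{eq:Splus}.

For the other term, note that $1+1/M$ has distance at least $1/M$ from every $G(j)$. Indeed, $G(j)\subset(2/M)\mathbb Z$ for $j\ge0$, and $G(j)\subset(-1,1)$ for $j<0$. The input $(1+1/M,0,\dots,0)$ thus gives $\Qmin\le20\log(M+1)$ for every shift format and encoder. Together with \eqref{eq:S}, this completes the proof of \eqref{eq:Splus}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:p3}
By Lemma~\ref{lem:infl}, it suffices to achieve inflation $16/5$ and $7/4$. Both formats store $t=\max_iy_i$, so we subtract it and assume $\max_iy_i=0$.

\head{Sixteen Elements.}
Divide the block into eight pairs, and give each pair the larger of its two exponents. Let $U_0$ and $U_1$ be the sets of pairs with exponents $0$ and $-1$. Put $a=|U_0|\ge1$ and $b=|U_1|$, so that $T(y)\ge a+b/4$. A pair with shift $j$ has $p_i=-j$ at both positions. The encoder applies the first rule that fits.
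\begin{enumerate}
\item If $a\ge5$, use shift $0$ everywhere. This needs one pattern, and $T(p)/T(y)\le16/5$.
\item If $a=1$ and $b\le2$, use shift $0$ on $U_0$. Split the other seven pairs, in order, into groups of sizes $3,2,2$. Use shift $1$ on the groups that meet $U_1$, and shift $2$ on the rest. This needs $8\cdot7=56$ patterns. If $v$ pairs get shift $1$, then $T(p)=(23+3v)/8$. For $b=0,1,2$ we have $v\le0,3,5$, so the ratio is at most $23/8$, $16/5$, and $19/6$, respectively.
\item If $a=2$ and $b=0$, use shift $0$ on $U_0$ and shift $2$ elsewhere. This needs $28$ patterns, and the ratio is at most $19/8$.
\item Otherwise, use shift $0$ on $U_0$ and shift $1$ elsewhere. This needs $8+28+56+70=162$ patterns, and $T(p)=4+3a/2$. Here $a=1$ implies $b\ge3$, and $a=2$ implies $b\ge1$. For $a=1,2,3,4$, the ratio is at most $22/7$, $28/9$, $17/6$, and $5/2$, respectively.
\end{enumerate}
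Every rule gives $p\ge y$ and a ratio of at most $16/5$. There are at most $247$ patterns, so $B=8$ suffices.

\head{Long Blocks.}
Let $n=2048$. Write an integer $k$ as $nf+r$ with $0\le r<n$. Define a floor vector by $\phi_i^k=f+1$ for $i\le r$ and $\phi_i^k=f$ for $i>r$, and let $p_i^k=\max(y_i,\phi_i^k)$. The value $T(p^k)$ is nondecreasing in $k$, with limits $T(y)$ and $\infty$. The encoder takes the largest $k$ with $T(p^k)\le\frac74T(y)$ and uses $p=p^k$. The inflation is at most $7/4$, and it remains to count bits.

From $n4^f\le T(p)\le7n/4$ we get $f\le0$. From $\frac74T(y)<T(p^{k+1})\le T(y)+n4^{f+1}$ and $T(y)\ge1$ we get $f\ge-6$. So $k$ can be found by binary search among $7n$ values and stored in $14$ bits.

Let $P_0$ be the sum of $4^{p_i-f}$ over positions with $p_i=\phi_i^k$, and let $P_1$ be the same sum over the other positions. At the latter, $p_i=y_i$, so $T(y)\ge4^fP_1$. Passing from $k$ to $k+1$ increases $T(p^k)$ by at most $3\cdot4^f$. Maximality of $k$ therefore gives $P_0+P_1+3>\frac74P_1$, that is,
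\begin{equation}\label{eq:slack}
P_0-\tfrac34P_1>-3.
\end{equation}

Set $z=1.158$, and consider the symbol $j=p_i-f\in\{0,\dots,6\}$ at position $i$. Its lowest possible value $j_0=\phi_i^k-f\in\{0,1\}$ is known from $k$. Give $j_0$ the weight $z^{4^{j_0}}$, and give each $j>j_0$ the weight $z^{-3\cdot4^{j-1}}$. The total weights for $j_0=0$ and $j_0=1$ are at most
\[
z+z^{-3}+z^{-12}+z^{-48}+\cdots<1.98\qquad\text{and}\qquad z^4+z^{-12}+z^{-48}+\cdots<1.98.
\]
Normalize the weights at each position to obtain a product distribution. By \eqref{eq:slack}, the selected pattern has probability at least
\[
1.98^{-n}z^{P_0-3P_1/4}>1.98^{-n}z^{-3}.
\]
Arithmetic coding gives a prefix code in which a string of probability $P$ has length at most $\lceil\log_2(1/P)\rceil+1$ \cite[Secs.~5.9 and 13.3]{cover}. The pattern thus takes fewer than $2048\log_21.98+3\log_2z+2<2021$ bits. With $14$ bits for $k$ and $8$ for $t$, the scale information fits in $2048$ bits. \hfill$\blacksquare$

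\end{document}
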